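# When Arm-Dependent Learning Rates Beat Tsallis-INF: A Phase Transition at β = 1/2 and Regret Bounds from Past Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Liu and Luo (2023) gave an arm-dependent learning rate that makes Follow-the-Regularized-Leader (FTRL) with any $\beta$-Tsallis entropy a best-of-both-worlds bandit algorithm. Their leading terms are symmetric about $\beta=1/2$ and smallest there, where all arms share one rate. We ask whether the algorithm itself has this symmetry, and whether arm dependence can ever lower the regret.

For $\beta<1/2$ the worst-case regret is $\Theta(\sqrt{KT\log K})$, which refutes a conjecture of theirs. For $\beta>1/2$ it is $\Theta(\sqrt{KT})$, and the algorithm can be polynomially better than Tsallis-INF. If an initial constant fraction of the rounds is stochastic with a unique best arm, and the rest is adversarial, its worst-case regret is $\widetilde\Theta(T^{(1-\beta)/(2\beta)})$. A Shannon-entropy variant with a larger linear term lowers this to $O(\log^2T)$. The latter follows from a bound that holds against every adversary and depends on the largest deficit each arm has had so far.

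## 1 Introduction

In a multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $T$ rounds and sees only that arm's loss. The optimal regret is logarithmic in $T$ for i.i.d. losses (Lai and Robbins, 1985) and of order $\sqrt{KT}$ for adversarial losses (Auer et al., 2002; Audibert and Bubeck, 2009). Tsallis-INF, which is FTRL with the $1/2$-Tsallis entropy, attains both rates (Zimmert and Seldin, 2021; Ito, 2021).

Jin, Liu and Luo (2023), henceforth JLL, extended this best-of-both-worlds (BOBW) property to every Tsallis exponent $\beta\in(0,1)$. Up to clipping, they weight the regularizer of arm $i$ by
$$\gamma_i^t\propto\Big(1+\sum_{s<t}(p_i^s)^{1-2\beta}\Big)^{1/2},$$
where $p_i^s$ is the probability of pulling it in round $s$. Their adversarial bound is $O(\sqrt{KT\log T})$ for $\beta\ne1/2$, and they conjecture that the logarithm can be removed.

As JLL note, this weight grows faster for frequently played arms when $\beta<1/2$, and for neglected arms when $\beta>1/2$. Their leading terms do not distinguish the two cases, and they turn to a different problem to motivate $\beta\neq1/2$. We ask: *does the direction of arm dependence matter in the ordinary MAB, and can it improve on Tsallis-INF?* The answer to both parts is yes (see Table 1).

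- **Below $1/2$**, the worst-case regret is $\Theta(\sqrt{KT\log K})$ once $T$ is polynomially large in $K$. The conjecture is false.
- **Above $1/2$**, the conjecture is true. Moreover, a stochastic start protects the unmodified algorithm against any later adversary. For $\beta=2/3$ the regret is then $\widetilde O(T^{1/4})$, whereas Tsallis-INF can still be forced to suffer $\Omega(\sqrt T)$.
- **At the Shannon endpoint**, a variant has a gap-dependent bound that needs no assumption on the losses. An arm that has ever trailed the leader by $G$ costs $O(\log T/G)$ in each later round, even if it catches up.

**Table 1.** Worst-case regret for fixed $\beta$. In the last column, an initial constant fraction of the rounds is i.i.d. with a unique best arm, and $K$ and the gaps are fixed.

| Regularizer | Bound of JLL | All environments | After a stochastic start |
|---|---|---|---|
| $0<\beta<1/2$ | $\sqrt{KT\log T}$ | $\Theta(\sqrt{KT\log K})$ | not studied |
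| $\beta=1/2$ | $\sqrt{KT}$ | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt T)$ |
| $1/2<\beta<1$ | $\sqrt{KT\log T}$ | $\Theta(\sqrt{KT})$ | $\widetilde\Theta(T^{(1-\beta)/(2\beta)})$ |
| Shannon variant | n/a | $O(\sqrt{KT\log T})$, also with high probability | $O(\log^2T)$ |

**Techniques.** FTRL pays a penalty whenever its weights grow, and the comparator's final weight refunds part of it. This cancellation is standard for Tsallis-INF. With arm-dependent weights, we show that it leaves a negative term large enough to change the exponent of the regret. Our lower bounds steer the algorithm along paths on which the penalty is large. For Shannon entropy, the weight is proportional to a confidence width for the arm's estimated loss. A linear term in the regularizer, which has no effect under a shared rate, then acts as a confidence bonus.

**Related work.** BOBW bandits were introduced by Bubeck and Slivkins (2012), and Wei and Luo (2018) began the regularization approach. Ito et al. (2024) treat general Tsallis exponents with a shared adaptive rate. Nguyen et al. (2025) and Zhang (2026) combine BOBW with data-dependent bounds. Neither these bounds nor the usual corruption bounds give $o(\sqrt T)$ when a constant fraction of the rounds is arbitrary.

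The closest precedent for our gap-dependent bound is the *adversarial regime with a gap* of Seldin and Slivkins (2014). It requires one arm to keep a linear lead from some round onward, whereas we allow leads to vanish and reverse. Their algorithm also uses arm-specific exploration floors. Bilodeau et al. (2023) adapt to the number of competitive experts under full information. Cancelling estimation error with a bonus goes back to EXP3.P (Auer et al., 2002); see Zimmert and Lattimore (2022) for a version within FTRL.

## 2 Preliminaries

Let $T\ge K\ge2$. In round $t$ the environment chooses $\ell^t\in[0,1]^K$, possibly depending on the past, and the learner draws $i^t\sim p^t$. Write
$$\hat\ell_i^t=\frac{\mathbb I\{i^t=i\}\ell_i^t}{p_i^t},\qquad L_i^t=\sum_{s<t}\ell_i^s,\qquad \hat L_i^t=\sum_{s<t}\hat\ell_i^s .$$
The pseudo-regret is $\mathrm{Reg}^T=\max_i\mathbb E[\sum_t\ell^t_{i^t}-L_i^{T+1}]$, and $i^\star$ denotes a maximizer. The expectation $\mathbb E^t$ is over $i^t$ alone. The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to positive constants that depend only on $\beta$, unless stated otherwise.

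**Stochastic start.** An environment has a *$\rho$-stochastic start* if its first $\lceil\rho T\rceil$ loss vectors are i.i.d. We write $\Delta_i$ for their gaps and $U=\{i:\Delta_i=0\}$. Later rounds are unrestricted, so $i^\star$ need not lie in $U$. The learner knows neither $\rho$ nor the gaps.

**Peak deficit.** In any environment, the *peak deficit* of arm $i$ is
$$G_i^t=\max_{s\le t}\Big(L_i^s-\min_jL_j^s\Big).$$

## 3 Algorithms and Results

Both algorithms compute the minimizer $q^t$ over the simplex in
$$F^t=\min_q\Big\{\langle q,\hat L^t\rangle-\sum_i\gamma_i^th(q_i)-b\sum_i\log q_i\Big\}.$$

> **Algorithm 1** (JLL, $\beta$-Tsallis entropy). Take $h(q)=q^\beta/(1-\beta)$, $b=162\beta/(1-\beta)$ and $\theta=\sqrt{(1-\beta)/\beta}$. Play $p^t=q^t$, with
> $$z_i^t=\max\{p_i^t,1/T\},\qquad S_i^t=1+\sum_{s<t}(z_i^s)^{1-2\beta},\qquad\gamma_i^t=\theta\sqrt{S_i^t}.$$

> **Algorithm 2** (Shannon entropy with a larger linear term). Given $\delta\in(0,1/T]$, let $\Lambda=\log(8T/\delta)$. Take $h(q)=q\log(e/q)+5\Lambda q$ and $b=0$. Use
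> $$\gamma_i^t=\Big(K^2+\frac1\Lambda\sum_{s<t}\frac1{p_i^s}\Big)^{1/2},\qquad p_i^t\propto\max\{q_i^t,1/\gamma_i^t\}.$$

Compared with JLL's Shannon algorithm, Algorithm 2 adds the term $5\Lambda q$, starts from larger weights, and replaces the log-barrier and clipping by an exploration floor.

**Main results.** We begin with the worst case.

**Theorem 3.1.** *Algorithm 1 satisfies $\mathrm{Reg}^T\lesssim\sqrt{KT}$ for $\beta\in[1/2,1)$, and $\mathrm{Reg}^T\lesssim\sqrt{KT\log K}$ for $\beta\in(0,1/2)$. In the latter case there is a constant $C_\beta$ such that, whenever $T\ge K^{C_\beta}$, some fixed loss sequence forces $\mathrm{Reg}^T\gtrsim\sqrt{KT\log K}$.*

JLL (Remark C.2.2) also state their conjecture as the inequality $\sum_{i,t}(p_i^t)^{1-\beta}/\sqrt{S_i^{t+1}}=O(\sqrt{KT})$ for all sequences of distributions. Section 4 shows that, for $\beta\in(0,1)$, this holds exactly when $\beta\ge1/2$.

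Next we show that larger exponents have a real advantage.

**Theorem 3.2.** *Let $\beta\in[1/2,1)$ and $\nu=(1-\beta)/(2\beta)$. After a $\rho$-stochastic start with $|U|=1$, Algorithm 1 satisfies*
$$\mathrm{Reg}^T=O\big(T^\nu(\log T)^{1-1/(2\beta)}\big),$$
*with a constant depending on $\beta$, $K$, $\rho$ and the gaps. Conversely, for $K=2$ and all large $T$, some adaptive environment with a $1/16$-stochastic start and gap $1$ forces $\mathrm{Reg}^T\gtrsim T^\nu$. For $\beta=1/2$ the lower bound also holds with $b=0$, that is, for Tsallis-INF itself.*

The exponent tends to zero as $\beta\to1$. At the endpoint we can drop the stochastic assumption. With $1/0=\infty$, define
$$\mathbb B=\sum_{t=1}^T\ \min_{\emptyset\ne A\subseteq[K]}\bigg\{\sqrt{\frac{(|A|-1)\Lambda}{t}}+\sum_{i\notin A}\frac{\Lambda}{G_i^t}\bigg\}\ \le\ 2\sqrt{KT\Lambda}.$$

**Theorem 3.3.** *Against every adaptive environment, Algorithm 2 satisfies*
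$$\mathrm{Reg}^T=O(\mathbb E[\mathbb B]+K\Lambda).$$
*With probability at least $1-\delta$, it also satisfies*
$$\sum_t\ell^t_{i^t}-\min_iL_i^{T+1}=O\big(\mathbb B+\sqrt{T\Lambda}+K\Lambda\big).$$
*The constants are absolute.*

**Corollary 3.4.** *Take $\delta=1/T$. After a $\rho$-stochastic start, Algorithm 2 satisfies*
$$\mathrm{Reg}^T=O\Big(\sum_{i\notin U}\frac{\log^2T}{\rho\Delta_i}+\sqrt{(|U|-1)T\log T}+K\log T\Big).$$

Here, unlike in the i.i.d. setting, uniqueness of the optimal arm matters. For $\rho\le1/2$, the adversary can run the $\Omega(\sqrt{|U|T})$ lower bound on the tied arms after the start, so the middle term is necessary up to $\sqrt{\log T}$.

The exponent of $\log^2T$ cannot be lowered while keeping the high-probability guarantee. Auer and Chiang (2016) consider any algorithm with regret $O(\log^rT)$, $r<2$, on all two-armed i.i.d. instances with gap $1/8$. For every $\alpha<1$ and $\epsilon>0$, they show that some adversary makes its realized regret $\Omega(T^\alpha)$ with probability $\Omega(T^{-\epsilon})$.

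The dependence on the peak deficit is also tight up to logarithmic factors.

**Proposition 3.5.** *Let $K=2$ and let $G\in[\sqrt T,T/32]$ be an integer. Every environment whose first $G$ loss vectors are $(0,1)$ has $\mathbb B=O(\Lambda(T/G+\log T))$. Every algorithm has regret at least $T/(1024G)$ on one of them.*

## 4 Analysis

This section proves the upper bounds for Algorithm 1. Appendix A gives the lower bounds, Appendix B treats Algorithm 2, and Appendix C proves the two lemmas below.

For both algorithms, the optimality conditions give a multiplier $\lambda^t$ with
$$x_i^t:=\hat L_i^t-\lambda^t=\gamma_i^th'(q_i^t)+b/q_i^t.\tag{1}$$
Let $\tilde q$ and $\tilde\lambda$ be the minimizer and multiplier for losses $\hat L^{t+1}$ and weights $\gamma^t$. Put
$$d_i^t=\gamma_i^{t+1}-\gamma_i^t,\qquad w_i(q)=\frac1{\gamma_i^t|h''(q_i)|},\qquad R^t=\langle q^t,\hat\ell^t\rangle+F^t-F^{t+1}.$$
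The first lemma is a two-sided form of the standard stability–penalty decomposition.

**Lemma 4.1.** *For both algorithms, with $I=i^t$,*
$$\sum_id_i^th(q_i^t)\le R^t\le\sum_id_i^th(q_i^{t+1})+\frac{(\hat\ell_I^t)^2}{2}\min\Big\{w_I(q^t),\sum_{j\ne I}w_j(\tilde q)\Big\}.$$
*Moreover, $\tilde q_j\ge q_j^t$ for $j\ne I$, $\ 0\le q_I^t-\tilde q_I\le\hat\ell_I^tw_I(q^t)$, and $\lambda^{t+1}\le\tilde\lambda\le\lambda^t+\hat\ell_I^t$.*

The second is a version of JLL's multiplicative stability.

**Lemma 4.2.** *In Algorithm 1, $p_i^t\asymp\tilde q_i\asymp p_i^{t+1}$. For $t\ge2$, also $\gamma_i^{t+1}\asymp\gamma_i^t$.*

From now on consider Algorithm 1, and let
$$a_i^t=(z_i^t)^{1-\beta}/\gamma_i^{t+1}\asymp d_i^t(z_i^t)^\beta.$$
By Lemma 4.2, $d_i^th(p_i^{t+1})\lesssim a_i^t$. For $t\geq 2$, the last term of Lemma 4.1 has conditional mean at most $\sum_i\sigma_i^t$, where
$$\sigma_i^t=C\min\Big\{a_i^t,\ \frac1{p_i^t}\sum_{j\ne i}a_j^t\Big\}.$$
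For $t=1$ its mean is $O(K)$.

Sum over $t$ and bound $F^{T+1}$ by evaluating its objective at $(1-K/T)e_{i^\star}+\mathbf 1/T$. Since $\gamma_i^t\lesssim T$ and $F^1=bK\log K-O(K)$, we obtain
$$\mathrm{Reg}^T\le\mathbb E[Z_{i^\star}]+O\big(K\log(eT/K)\big),\qquad Z_k:=\sum_{t,i}\big(\sigma_i^t+d_i^th(p_i^{t+1})\big)-h(1)\gamma_k^{T+1}.\tag{2}$$
The additive term is $O(\sqrt{KT})$. Write $N_i^t=\sum_{s\le t}z_i^s$, and note that $\sum_iz_i^t\le2$.

**Worst case, $\beta\ge1/2$.** Jensen's inequality gives
$$S_i^{t+1}\ge t^{2\beta}(N_i^t)^{1-2\beta}.\tag{3}$$
The exponents $1-\beta$, $\beta-1/2$ and $1/2$ sum to one, so Hölder's inequality yields
$$\theta\sum_ia_i^t\le t^{-\beta}\sum_i(z_i^t)^{1-\beta}(N_i^t)^{\beta-1/2}\le\sqrt{2K/t}.\tag{4}$$
This proves the conjectured inequality. By (2), it also proves the first bound of Theorem 3.1.

**Worst case, $\beta<1/2$.** Fix $i$. Since $z^{1-\beta}\le z^{1-2\beta}$, the rounds with $S_i^{t+1}\le T/K$ contribute at most $2\sqrt{T/K}$ to $\theta\sum_ta_i^t$. As in JLL's Lemma 4.2, Cauchy–Schwarz gives, over any set of rounds and for any $\beta$,
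$$\theta\sum_ta_i^t\le\Big(\sum_tz_i^t\Big)^{1/2}\Big(\sum_t\frac{S_i^{t+1}-S_i^t}{S_i^{t+1}}\Big)^{1/2}.\tag{5}$$
On the remaining rounds $T/K<S_i^{t+1}\le2T$, so the last sum is at most $1+\log(2K)$. Summing over $i$ gives $\sum_{i,t}a_i^t\lesssim\sqrt{KT\log K}$, as required.

Replacing $z_i^t$ by $p_i^t$ in the numerators changes $\theta\sum_{i,t}a_i^t$ by at most $2K$, because $S_i^{t+1}\ge tT^{2\beta-1}$. Hence the lower bound of Theorem 3.1, together with (2), refutes the conjectured inequality.

**After a stochastic start.** The case $\beta=1/2$ follows from Theorem 3.1, so let $\beta>1/2$ and let $T$ be large. We first claim that every arm $k$ satisfies
$$Z_k\le\sum_t\sum_{i\ne k}\big(Ca_i^t-c\,d_k^tp_i^t\big).\tag{6}$$
Since $\gamma_k^{T+1}\ge\sum_td_k^t$, arm $k$ contributes at most $\sigma_k^t-r^t$ in round $t$, where
$$r^t=d_k^t\big(h(1)-h(p_k^{t+1})\big)\gtrsim d_k^t\sum_{i\ne k}p_i^t$$
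by concavity and Lemma 4.2. If $z_k^t$ is below a small constant $\kappa$, then $\sigma_k^t\lesssim\kappa^\beta d_k^t$, so $\sigma_k^t\le r^t/2$. Otherwise $p_k^t\ge\kappa$ and $\sigma_k^t\lesssim\sum_{i\ne k}a_i^t$. This proves (6).

Now let $U=\{k\}$ and $n=\lceil\rho T\rceil$. Constants may also depend on $K$, $\rho$ and the gaps. Apply (2), (5) and (6) to the environment that stays i.i.d. for all $T$ rounds. There, $N=\mathbb E\sum_{i\ne k}N_i^T$ satisfies $N\lesssim\sqrt{N\log T}+\log T$. The first $n$ rounds have the same law in the actual environment, so
$$\mathbb E N_i^n\lesssim\log T\qquad(i\ne k).\tag{7}$$

By (4), there is a constant $M$ such that $Z_j\le h(1)(M\sqrt T-\gamma_j^{T+1})$ for every $j$. By (3), (7) and Markov's inequality, $\gamma_i^{n+1}\ge M\sqrt T$ for all $i\ne k$, except with probability $O(\log T/T)$. The exceptional event contributes $O(1)$ to (2).

Outside that event, $Z_{i^\star}\le0$ unless $i^\star=k$ and $\gamma_k^{T+1}<M\sqrt T$. In this last case $d_k^t\gtrsim1/\sqrt T$ throughout, so (6) gives
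$$Z_k\le O(1)+\sum_{i\ne k}\sum_t\big(Ca_i^t-cz_i^t/\sqrt T\big).$$
By (5), the rounds $t\le n$ contribute $O(\sqrt{N_i^n\log T})$ for arm $i$. By (3), each later round contributes at most
$$\max_{z\ge0}\Big(\frac{Cz^{1-\beta}}{\gamma_i^{n+1}}-\frac{cz}{\sqrt T}\Big)\lesssim T^\nu(\gamma_i^{n+1})^{-1/\beta}\lesssim\frac{T^\nu}{n}(N_i^n)^{1-1/(2\beta)}.$$
Summing, and using (7) with Jensen's inequality, proves the upper bound of Theorem 3.2.

## 5 Conclusions

The two sides of JLL's learning rate behave differently. Below $1/2$ it loses a factor $\sqrt{\log K}$ in the worst case. Above $1/2$ it is minimax optimal, and its record of past neglect limits what a later adversary can do.

Three questions remain open:

1. Does the lower bound of Theorem 3.2 hold for oblivious environments?
2. Can the factor $\Lambda$ in $\mathbb B$ be removed if only pseudo-regret is required?
3. Does Algorithm 2 keep JLL's polylogarithmic guarantee in fully i.i.d. environments with ties? Corollary 3.4 does not show this.

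## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- B. Bilodeau, J. Negrea and D. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. Ann. Statist., 2023.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. COLT, 2024.
- T. Jin, J. Liu and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.
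- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- Q. Nguyen, S. Ito, J. Komiyama and N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. arXiv:2502.08143, 2025.
- Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
- J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## Appendix A: Proofs of the Lower Bounds

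For Algorithm 1, equation (1) and Lemma 4.2 give
$$\frac b{x_i^t}\le p_i^t\lesssim\Big(\frac{\gamma_i^t}{x_i^t}\Big)^{1/(1-\beta)}+\frac1{x_i^t},\tag{8}$$
$$d_i^th(p_i^t)\asymp\frac{(p_i^t)^{1-\beta}}{\gamma_i^t}\gtrsim\frac1{x_i^t}\qquad\text{if }t\ge2\text{ and }p_i^t\ge1/T.\tag{9}$$

### A.1 Lower Bound in Theorem 3.1

For bounded $K$, the minimax lower bound $\Omega(\sqrt{KT})$ of Auer et al. (2002) suffices. We therefore choose a large constant $M$, then take $K$ sufficiently large and $T\ge K^{C_\beta}$. Since $\beta<1/2$, all weights are $O(\sqrt T)$.

**The losses.** Each arm is first held far behind, which keeps its weight small. The arms are then brought close to the leader one at a time. Set
$$\Delta=M\sqrt{\frac{K\log K}T},\quad W=\frac T{\sqrt K},\quad Y=K^{2/(1-2\beta)}\sqrt T,\quad\tau=\Big\lceil\frac T{K^2}\Big\rceil,\quad t_i=\Big\lceil\frac T4+\frac{iT}{4K}\Big\rceil.$$
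Let $y_1^t=0$. For $i\ge2$, let $y_i^t$ be the piecewise linear function that:

- rises from $0$ at $t=1$ to $Y$ at $t=\tau+1$;
- stays at $Y$ until $t_i-\tau$, and then falls to $\Delta W$ at $t_i$;
- equals $\Delta(W+t-t_i)$ afterwards.

Then $0\le y_i^t\le Y$, and all slopes have absolute value at most $\epsilon=Y/\tau\le1/2$. Use the losses $\ell_i^t=\epsilon+y_i^{t+1}-y_i^t\in[0,2\epsilon]$, so that $L_i^t-L_1^t=y_i^t$.

**The estimates are accurate.** Let $\mathcal E$ be the event that $|\hat L_i^t-L_i^t|\le\sqrt T$ for all $i$ and $t\le T+1$. The most probable arm $j$ always has $x_j^t\lesssim K\sqrt T\le Y$. Until $\mathcal E$ fails, every arm therefore has $x_i^t\lesssim Y$, and so $1/p_i^t\lesssim Y$ by (8).

The errors stopped at the first failure are martingales with variance $O(T\epsilon^2Y)$. By Chebyshev's inequality,
$$\Pr(\mathcal E^c)\lesssim K\epsilon^2Y\le K^{O(1)}/\sqrt T.$$
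For large $C_\beta$ this gives $\Pr(\mathcal E)\ge1/2$ and $\epsilon T\Pr(\mathcal E^c)\le\sqrt T$.

**Arm 1 keeps half the probability.** On $\mathcal E$ we have $x_i^t\ge y_i^t/2$ for $i\geq 2$ and $t>\tau$. While $y_i^t=Y$, (8) gives $z_i^t\lesssim\sqrt T/Y$, so $(z_i^t)^{1-2\beta}\lesssim K^{-2}$. The two ramps add at most $2\tau$ to $S_i$. Thus $S_i^{t_i}\lesssim T/K^2\le\Delta^{-2}$.

For $t\ge t_i$ put $s=W+t-t_i$. We claim that
$$S_i^t\le B\Delta^{-2}(s\Delta^2)^{2\beta}$$
for a large constant $B$ independent of $M$. This holds at $t_i$ because $W\Delta^2\ge1$. If it holds at $t$, then (8) gives
$$z_i^t\lesssim\frac{B^{1/(2-2\beta)}}{s\Delta^2}.$$
So $S_i$ grows by $O(\sqrt B\,(s\Delta^2)^{2\beta-1})$, while the claimed bound grows by $\Omega(B(s\Delta^2)^{2\beta-1})$. For large $B$ the induction closes.

It follows that $p_i^t\lesssim\Delta^{-2}/(W+|t-t_i|)$ for $t\ge t_i$. The same bound holds on the descending ramp, where $y_i^t\ge\Delta W$ and $S_i^t\le S_i^{t_i}$. The times $t_i$ have spacing of order $T/K$, so for $t>\tau$,
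$$\sum_{i\ge2}p_i^t\lesssim\frac{K\sqrt T}{Y}+\frac{K\log K}{T\Delta^2}\le\frac1K+\frac1{M^2}.$$
Hence $p_1^t\ge1/2$ and $x_1^t\lesssim\sqrt T$. For $i\geq2$ and $t\geq t_i$, this gives $x_i^t\lesssim y_i^t$ and $p_i^t\ge1/T$.

**The penalty is large.** By Lemma 4.1, $R^t\ge0$ always. On $\mathcal E$, (9) gives
$$\sum_tR^t\gtrsim\sum_{i\ge2}\sum_{t=t_i}^T\frac1{\Delta(W+t-t_i)}\gtrsim\frac{\sqrt{KT\log K}}M.$$
It remains to bound the end terms. By concavity, $\gamma_i^{T+1}\lesssim T^\beta(N_i^T)^{1/2-\beta}$. Hölder's inequality then gives $\sum_i\gamma_i^{T+1}h(q_i)\lesssim\sqrt{KT}$ for every distribution $q$. Also, $\min_i\hat L_i^{T+1}-L_1^{T+1}$ is at least $-\sqrt T$ on $\mathcal E$ and at least $-2\epsilon T$ always. Hence $\mathbb EF^{T+1}\ge L_1^{T+1}-C\sqrt{KT}$.

Since $F^1\le bK\log K$,
$$\mathrm{Reg}^T\ge\mathbb E\sum_tR^t+\mathbb EF^{T+1}-F^1-L_1^{T+1}\ge\frac cM\sqrt{KT\log K}-C\sqrt{KT}.$$
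The first term dominates for large $K$. ∎

### A.2 Lower Bound in Theorem 3.2

Clipping ensures $\gamma_i^t\lesssim T^\beta$. Let
$$y^t=\hat L_2^t-\hat L_1^t=x_2^t-x_1^t,\qquad Y=MT^{1-\nu},\qquad H=T/\log^2T.$$
Here $M$ is a large constant, and the other constants below do not depend on it. Since $1-\nu\ge\beta$, we have $T^\beta\le Y\le H/2$ for large $T$. Whenever $y^t\ge Y$, (8) gives
$$p_2^t\lesssim M^{-1/(1-\beta)}T^{\nu-1/2}+1/Y.\tag{10}$$
In particular, $p_1^t\ge1/2$ and $x_1^t\lesssim T^\beta$ in such rounds.

**Climbing.** Under the losses $(0,1)$, the process $y^t$ is nondecreasing with drift one. While $0\le y^t\le H$, its jumps are $O(H)$: either $p_2^t\ge1/2$, or $x_1^t\lesssim T^\beta$ and $1/p_2^t\le x_2^t/b\lesssim H$.

By optional stopping, from any nonnegative value it reaches $H$ within $O(H)$ rounds with probability at least $1/2$. Repeating this, it does so within $T/40$ rounds with probability at least $1-1/T$.

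**The environment.** Use $(0,1)$ for $n=\lceil T/16\rceil$ rounds. Since $\mathbb Ey^{n+1}=n$, the event $\mathcal E=\{H\le y^{n+1}\le T/4\}$ has probability at least $1/2$. If it fails, keep using $(0,1)$. If it holds, continue as follows:

- Until round $7T/8$, use $(1,0)$ when $y^t>2Y$ and $(0,0)$ otherwise.
- Afterwards, use $(0,1)$.

The regret against arm 1 is nonnegative in the first $n$ rounds and on $\mathcal E^c$. We therefore condition on a history in $\mathcal E$.

By (10), downward steps of $y^t$ are at most $2$, so $y^t\ge Y$ from then on. The descent has drift $-1$, so its expected length is at most $T/4$. With probability at least $1/2$, there are thus at least $T/4$ rounds with losses $(0,0)$. In those rounds $x_2^t\lesssim Y$, and hence $p_2^t\ge1/T$.

**The regret.** Put $\Psi^t=\hat L_1^t-h(1)\gamma_1^t-F^t$. Lemma 4.1 gives
$$\langle p^t-e_1,\hat\ell^t\rangle\ge\Psi^t-\Psi^{t+1}+d_2^th(p_2^t)-d_1^t\big(h(1)-h(p_1^t)\big).$$
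We sum over $t>n$ and bound each part.

- By (9), the terms $d_2^th(p_2^t)$ have expected sum $\Omega(T/Y)=\Omega(T^\nu/M)$.
- We have $d_1^t\lesssim1/\sqrt T$ and $h(1)-h(p_1^t)\lesssim p_2^t$. By (10), the last terms sum to $O(M^{-1/(1-\beta)}T^\nu+1)$.
- Evaluating the objective at $q_2=1/T$ gives $\Psi^{n+1}\ge-O(\log T)$.
- Finally, $\Psi^{T+1}\le\max_{q\in[0,1]}(\gamma_2^{T+1}h(q)-qy^{T+1})$. This is always $O(T^\beta)$, and it is $O((T/H)^{\beta/(1-\beta)})$ when $y^{T+1}\ge H$. By the climbing estimate, its mean is at most polylogarithmic.

For large $M$ the first part dominates, giving $\mathrm{Reg}^T\gtrsim T^\nu$.

If $\beta=1/2$ and $b=0$, then $x_2^t=\sqrt{t/p_2^t}$, which gives (9) and (10) directly. From round $T/32$ on, it also bounds the climbing jumps by $O(H^2/T)=O(H)$. The same proof applies. ∎

### A.3 Proof of Proposition 3.5

The bound on $\mathbb B$ follows from $G_2^t\ge\min\{t-1,G\}$.

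In the last $T'=T-G$ rounds, use Bernoulli losses with means $(1/2,\,1/2\pm\epsilon)$, where $\epsilon=4G/T'\le1/4$. Let $N$ count the pulls of arm 2 in those rounds. If $\mathbb E_+N\ge1/(128\epsilon^2)$, the regret under the plus sign is at least $T/(1024G)$.

Otherwise, the KL divergence between the two laws is at most $16\epsilon^2\mathbb E_+N\le1/8$. Pinsker's inequality gives $\mathbb E_-N\le\mathbb E_+N+T'/4\le T'/2$. Under the minus sign, the regret against arm 2 is then at least $\epsilon T'/2-G=G\ge T/G$. ∎

## Appendix B: Proof of Theorem 3.3 and Corollary 3.4

We omit the index $t$ when it is clear. Let $m_i=\max\{q_i,1/\gamma_i\}$. Since $\sum_i1/\gamma_i\le1$, the definitions give
$$\frac{m_i}2\le p_i\le m_i,\qquad\frac1{3\Lambda p_i\gamma_i}\le d_i\le\frac1{2\Lambda p_i\gamma_i}\le\frac1\Lambda.\tag{11}$$
In particular, $\gamma_i\le2T$ and $\log(1/m_i)\le\Lambda$.

Let $P_i=1/K+\sum_{s<t}p_i^s$, so that $\sum_iP_i=t$. Cauchy–Schwarz gives $\Lambda(\gamma_i^t)^2\ge t^2/P_i$. Thus every set $A$ of arms satisfies
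$$\sum_{i\in A}1/\gamma_i^t\le\sqrt{|A|\Lambda/t}.\tag{12}$$

### B.1 The Weights Record the Peak Deficits

**Lemma B.1.** *With probability at least $1-3\delta/4$, for all $i$ and $t\le T+1$,*
$$|\hat L_i^t-L_i^t|\le5\Lambda\gamma_i^t\qquad\text{and}\qquad G_i^t\le12\Lambda\gamma_i^t.$$

*Proof.* Fix $i$, a sign, and $g\in\{K,2K,4K,\dots\}$ with $g<4T$. While $\gamma_i^s\le g$, the increments of $\hat L_i-L_i$ have absolute value at most $2g$ and conditional variance at most $1/p_i^s$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\pm\frac{\hat L_i^t-L_i^t}{2g}-\frac1{4g^2}\sum_{s<t}\frac1{p_i^s}\Big),$$
stopped when $\gamma_i^t>g$, is a supermartingale. By Ville's inequality, it exceeds $e^\Lambda$ with probability at most $\delta/(8T)$. There are at most $6T$ choices of arm, sign and $g$. Taking $g\in[\gamma_i^t,2\gamma_i^t)$ proves the first claim.

On this event, (1) and $h'(q)=5\Lambda+\log(1/q)$ give $\lambda^t\le\min_jL_j^t$. We show by induction that the deficit $L_i^t-\min_jL_j^t$ is at most $12\Lambda\gamma_i^t$. It starts at zero and grows by at most one per round.

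- If $q_i^t\ge1/\gamma_i^t$, the deficit is at most $L_i^t-\lambda^t\le11\Lambda\gamma_i^t$. So the bound holds in the next round.
- Otherwise $p_i^t\le1/\gamma_i^t$, and (11) shows that $12\Lambda\gamma_i$ grows by at least $4$.

The weights are nondecreasing, so the bound extends to the peak deficit. ∎

Let $k_t$ be an arm of smallest weight in round $t$, and put $V^t=\sum_{i\ne k_t}1/\gamma_i^t$. Omitting any other arm instead can only increase this sum. On the event of Lemma B.1, (12) therefore gives
$$\sum_tV^t\le12\,\mathbb B.\tag{13}$$

### B.2 The Cost of One Round

We first show that $q_j^{t+1}\le e^5m_j$ for every $j$. Let $I=i^t$, so that $\hat\ell_I\le2\gamma_I$. By Lemma 4.1:

- if $\gamma_j\ge\gamma_I$, then $\tilde q_j\le q_je^{\hat\ell_I/\gamma_j}\le e^2q_j$;
- otherwise, $\tilde q_j\le q_j+\hat\ell_Iq_I/\gamma_I\le q_j+2/\gamma_j$.

In both cases $\tilde q_j\le e^2m_j$. Since $\lambda^{t+1}\le\tilde\lambda$,
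$$\gamma_j^{t+1}\big(5\Lambda+\log(1/q_j^{t+1})\big)\ge\gamma_j\big(5\Lambda+\log(1/m_j)-2\big).$$
The last bracket is at most $6\Lambda$, and $6\Lambda d_j/\gamma_j^{t+1}\le3$. The claim follows.

Consequently $h(q_j^{t+1})\lesssim\Lambda m_j$, and $d_jh(q_j^{t+1})\lesssim1/\gamma_j$ by (11). Now put
$$X^t=\ell_I^t+F^t-F^{t+1}=R^t+(p_I-q_I)\hat\ell_I.$$
Lemma 4.1, together with $p_I-q_I\le1/\gamma_I$, gives
$$X^t\le C\sum_i\frac1{\gamma_i}+\frac2{p_I\gamma_I}.\tag{14}$$
The last term lies in $[0,4]$ and has conditional mean $2\sum_i1/\gamma_i$.

Finally, $-F^1=O(K\Lambda)$. Evaluating the final objective at a vertex gives, for every arm $j$,
$$\sum_t\ell_{i^t}^t\le\sum_tX^t+\hat L_j^{T+1}-h(1)\gamma_j^{T+1}+O(K\Lambda),\qquad h(1)=1+5\Lambda.\tag{15}$$

### B.3 Regret Bounds

**High probability.** On the event of Lemma B.1, $\hat L_j^{T+1}-h(1)\gamma_j^{T+1}\le L_j^{T+1}$ for every $j$. By (14) and Azuma's inequality,
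$$\sum_tX^t\lesssim\sum_{t,i}1/\gamma_i^t+\sqrt{T\Lambda}$$
except with probability $\delta/4$. By (12), the arms $k_t$ contribute at most $2\sqrt{T\Lambda}$ to this sum. Equations (13) and (15) now give the claim.

**Pseudo-regret.** It remains to remove the contribution of $k=k_t$. Fix a small absolute constant $\kappa$. The first $\Lambda/\kappa^2$ rounds cost $O(\Lambda)$ by (14), and afterwards all weights are at least $1/\kappa$. For the later rounds we claim that
$$\mathbb E^tX^t\le CV^t+h(1)\Big(\min_i\gamma_i^{t+1}-\min_i\gamma_i^t\Big).\tag{16}$$
The weights $\gamma^{t+1}$ are determined before $i^t$ is drawn. If $k$ does not minimize $\gamma^{t+1}$, then another arm has $\gamma_j^t\le2\gamma_k^t$, and (14) already gives (16). Otherwise the bracket equals $d_k$, and there are two cases.

- If $q_k<\kappa$, then $p_k\le\kappa$ and $h(1)d_k\ge5/(3\kappa\gamma_k)$. For small $\kappa$ this covers arm $k$'s share of the mean of (14).
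- If $q_k\ge\kappa$, then $\kappa/2\le p_k\le q_k$, so $(p_k-q_k)\hat\ell_k\le0$. The penalty of arm $k$ is at most $h(1)d_k$. By the second entry of the minimum in Lemma 4.1, its stability term has mean at most $V^t/\kappa$. The other arms contribute $O(V^t)$, as in (14).

This proves (16). Its last terms telescope to at most $h(1)\gamma_{i^\star}^{T+1}$, which cancels in (15). Since $\hat L$ is unbiased and $V^t\le1$,
$$\mathrm{Reg}^T\lesssim K\Lambda+\mathbb E\sum_tV^t\le K\Lambda+12\,\mathbb E[\mathbb B]+\delta T.$$
This proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** Fix $k\in U$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$L_i^s-L_k^s\ge\Delta_is/2-C\log T/\Delta_i$$
for all $i\notin U$ and $s\le\lceil\rho T\rceil$. Take $s=\min\{t,\lceil\rho T\rceil\}\ge\rho t$. Then $G_i^t\ge\rho\Delta_it/4$ whenever $t\ge T_i:=4C\log T/(\rho\Delta_i^2)$.

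In round $t$ choose $A=U\cup\{i\notin U:t<T_i\}$. By Cauchy–Schwarz over $t$,
$$\mathbb B\lesssim\sqrt{(|U|-1)T\Lambda}+\Big(\Lambda\log T\sum_{i\notin U}T_i\Big)^{1/2}+\sum_{i\notin U}\frac{\Lambda\log T}{\rho\Delta_i}.$$
The middle term is at most a constant times the last. The failure event contributes $O(\sqrt\Lambda)$ to $\mathbb E[\mathbb B]$. Theorem 3.3 completes the proof. ∎

## Appendix C: Supplementary Lemmas

### C.1 Proof of Lemma 4.1

Evaluating the objective of $F^{t+1}$ at $q^t$ gives the lower bound on $R^t$.

For the upper bound, let $q(s)$ and $\lambda(s)$ solve the problem with losses $\hat L^t+se_I$ and weights $\gamma^t$. Put
$$v_j=\big(\gamma_j^t|h''(q_j)|+b/q_j^2\big)^{-1}\le w_j(q).$$
Differentiating (1) and the constraint $\sum_jq_j=1$ gives
$$\lambda'=\frac{v_I}{\sum_jv_j}\in(0,1),\qquad q_j'=v_j\big(\lambda'-\mathbb I\{j=I\}\big).$$
Thus $q_I$ decreases, the other coordinates increase, and $-q_I'\le\min\{v_I,\sum_{j\ne I}v_j\}$. Each $w_j$ is increasing in $q_j$. So on $[0,\hat\ell_I^t]$, the quantity $-q_I'$ is at most the minimum in the lemma. This gives the claims about $\tilde q$ and the bound $\tilde\lambda\le\lambda^t+\hat\ell_I^t$.

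Let $\tilde F$ be the optimal value at $s=\hat\ell_I^t$. The optimal value has derivative $q_I(s)$, so
$$\langle q^t,\hat\ell^t\rangle+F^t-\tilde F=\int_0^{\hat\ell_I^t}\big(q_I(0)-q_I(s)\big)\,ds.$$
This is at most the stated stability term. Evaluating the objective of $\tilde F$ at $q^{t+1}$ gives $\tilde F-F^{t+1}\le\sum_id_i^th(q_i^{t+1})$.

Finally, $h'$ is positive and decreasing. If $\lambda^{t+1}>\tilde\lambda$, then (1) would force $q_i^{t+1}>\tilde q_i$ for every $i$, which is impossible. ∎

### C.2 Proof of Lemma 4.2

For a vector $u$ with entries above $-1$, let $Q(u)=\sum_iu_i^2/(1+u_i)$. Both $1+u_i$ and its reciprocal are at most $Q(u)+2$, so it suffices to bound $Q$ in each of two steps.

First write $\tilde q_i=p_i^t(1+u_i)$. Subtract the two optimality conditions, multiply by $p_i^t-\tilde q_i$, and sum. The multipliers cancel, and concavity of $h$ gives
$$bQ(u)\le\langle p^t-\tilde q,\hat\ell^t\rangle\le1.$$

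Next write $p_i^{t+1}=\tilde q_i(1+u_i)$. The same operation gives
$$bQ(u)\le\sum_i\eta_iu_i(1+u_i)^{\beta-1},\qquad \eta_i=d_i^t\tilde q_ih'(\tilde q_i).$$
Since $d_i^t\le\theta(z_i^t)^{1/2-\beta}$ and $\tilde q_i\lesssim z_i^t$, we have $\sum_i\eta_i^2\lesssim\sum_iz_i^t\le2$. Dropping the terms with $u_i<0$ and applying Cauchy–Schwarz gives
$$Q\lesssim\sqrt Q\,(Q+2)^{\max\{\beta-1/2,\,0\}}.$$
As $\beta<1$, this implies $Q\lesssim1$.

For $t\ge2$, it follows that $(z_i^t)^{1-2\beta}\asymp(z_i^{t-1})^{1-2\beta}\le S_i^t$. Hence $\gamma_i^{t+1}\asymp\gamma_i^t$. ∎
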